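\documentclass[a4paper,final,reqno]{amsart}

\usepackage{bm,enumerate}
\usepackage{amsthm,amssymb,amsfonts}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\mat}[1]{\bm{\mathsf{#1}}}
\newcommand{\I}{\mat I}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|_\infty}
\newcommand{\sr}[1]{\varrho\left(#1\right)}
\newcommand{\CC}{\mathbb{C}^{m \times m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\matle}{\preceq}
\newcommand{\matge}{\succeq}
\newcommand{\lfix}{\lambda_{\mathrm{fix}}}
\newcommand{\lvar}{\lambda_{\mathrm{var}}}
\newcommand{\mrow}{\mu_{\mathrm{row}}}
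\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title[Sassenfeld's criterion and Gau\ss-Seidel schedules]{A row-wise Sassenfeld criterion and nearly optimal Gau\ss-Seidel schedules for M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In which order should the Gau\ss-Seidel method relax the unknowns? We answer this question up to polylogarithmic factors for all non-singular M-matrices, provided that a small part of the work may be spent on repeating unknowns. Given a rational $m\times m$ M-matrix and $\eta\in(0,1]$, a deterministic polynomial-time algorithm finds one relaxation sequence that costs at most $1+\eta$ ordinary sweeps. Its asymptotic rate of convergence is within a factor $O(\eta^{-3}\log^8m)$ of that of the best sequence of ordinary sweeps, even if each of these uses a different ordering. Without repetitions, a loss of order $m^{1/3}/\log m$ can be unavoidable. For H-matrices the same statements hold for the worst case over the phases of the entries. The proof rests on a version of Sassenfeld's criterion in which every row chooses its own ordering. We show that its margin determines the best spectral gap attainable with varying orderings up to a factor $O(\log m)$, and that this is sharp up to $O(\log\log m)$.
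\end{abstract}

\maketitle

\section{Introduction}

For non-symmetric linear systems, the speed of the Gau\ss-Seidel method depends heavily on the numbering of the unknowns. This dependence is already visible in Sassenfeld's convergence criterion~\cite{Sas}. Let $\mat A=[a_{ij}]\in\CC$, $m\ge2$, have non-zero diagonal entries, and put $b_{ij}=|a_{ij}|/|a_{ii}|$ for $i\neq j$ and $b_{ii}=0$. For an ordering $\pi$ of the indices and a positive vector $\mat x$, the recursion
\begin{equation}\label{eq:SF}
s_i=\sum_{j<_\pi i}b_{ij}s_j+\sum_{j>_\pi i}b_{ij}x_j
\end{equation}
defines a vector $\mat s=\mat G_\pi\mat x$. Sassenfeld takes $x_i=1$ and asks that $s_i<1$ for all~$i$. Wihler~\cite{Wih} extended this test to general splittings, introduced the \emph{Sassenfeld index} $\max_is_i$ as a bound on the contraction per step, and showed that the extended test characterizes H-matrices. We study how much contraction can be gained by choosing the ordering, and how to find a good choice.

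If $\mat A$ is an M-matrix, then $\mat G_\pi$ is the Gau\ss-Seidel iteration matrix for the ordering~$\pi$. For an H-matrix, it describes the worst case among all matrices with the same moduli $|a_{ij}|$. The best convergence factors per sweep with a fixed ordering and with varying orderings are
\[
\lfix:=\min_\pi\sr{\mat G_\pi},\qquad
\lvar:=\inf_{k\ge1}\ \min_{\pi_1,\ldots,\pi_k}\sr{\mat G_{\pi_k}\cdots\mat G_{\pi_1}}^{1/k}\le\lfix .
\]
The second number is the joint spectral subradius of a family of $m!$ matrices.

The ordering problem goes back to Young and Varga. For symmetric M-matrices, consistent orderings are optimal when they exist~\cite{Var59}. In the non-symmetric case one tries to follow the flow of information. This has led to downwind numberings for convection-dominated problems~\cite{BW,HP}, and to ordering heuristics for Markov chains, dynamic programming and graph computations~\cite{GV,DMWG,Zhou}. A topological ordering is optimal if the graph of the matrix is acyclic. In the presence of cycles, a common surrogate is the minimum feedback arc set problem, which can be approximated within $O(\log m\log\log m)$~\cite{Sey,ENSS}; that guarantee concerns the weight of the backward arcs, not the spectral radius. The general convergence bounds for H-matrices, such as the Stein-Rosenberg bound~\cite{Var00} and the bounds for randomized and greedy relaxation in~\cite{FS}, do not exploit the ordering, and on a directed cycle they miss the best rate by a factor of order~$m$. We know of no earlier polynomial-time method that comes within a polylogarithmic factor of the best rate for all M-matrices, even when compared with fixed orderings only.

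Our main result (Thm.~\ref{thm:main}) provides such a method, at the price of relaxing some unknowns more than once. For an H-matrix with rational moduli $|a_{ij}|$ and for $0<\eta\le1$, we compute in polynomial time a single sequence $\sigma$ of relaxations that costs at most $1+\eta$ sweeps, and whose matrix $\mat G_\sigma$ (defined like $\mat G_\pi$, see~\S\ref{sc:review}) satisfies
\begin{equation}\label{eq:main}
\sr{\mat G_\sigma}\le\lvar^{\,c\eta^3/\log^8m}.
\end{equation}
The repetitions are necessary: for an upwind scheme on a periodic grid, every fixed ordering is slower than varying orderings by a factor of at least $cm^{1/3}/\log m$.

To compete with all sequences of orderings we need a description of~$\lvar$. It comes from exchanging two quantifiers in Sassenfeld's test. By Perron-Frobenius theory,
\[
\lfix=\inf_{\mat x\succ\mat 0}\ \min_\pi\ \max_i\frac{(\mat G_\pi\mat x)_i}{x_i},
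\]
and we let each row choose its own ordering:
\begin{equation}\label{eq:mrow}
\mrow:=\inf_{\mat x\succ\mat 0}\ \max_i\ \min_\pi\frac{(\mat G_\pi\mat x)_i}{x_i}.
\end{equation}
Tests of this kind are known as sufficient conditions for the H-matrix property; see the generalized Nekrasov matrices of Cvetkovi\'c, Kosti\'c and Nedovi\'c~\cite{CKN}. We prove (Thm.~\ref{thm:row}) that they measure the best attainable speed: for every H-matrix,
\begin{equation}\label{eq:row}
c\,\frac{1-\mrow}{\log m}\le1-\lvar\le1-\mrow .
\end{equation}

The new ingredients are an entropy inequality, which allows us to merge the orderings preferred by the different rows, and a convex program involving the powers of the Jacobi matrix. We combine them with the correlated sampling of Kleinberg and Tardos~\cite{KT}, with dyadic chaining, and with the overlapping ball decomposition behind the path covers of Haeupler, Jiang and Saranurak~\cite{HJS}.

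\subsection*{Outline}
In \S\ref{sc:review} we collect standard facts and express the error of a relaxation sequence as a sum over walks. The row-wise Sassenfeld index is the subject of \S\ref{sc:row}, where we prove the entropy inequality and~\eqref{eq:row}. In \S\ref{sc:frac} we introduce fractional orderings, round them to relaxation sequences, and prove~\eqref{eq:main}. Limitations and open questions are discussed in~\S\ref{sc:concl}.

\subsection*{Notation}
We write $[m]=\{1,\ldots,m\}$, $\mat e=(1,\ldots,1)^\top$, $\mat e_i$ for the $i$th unit vector, $\I$ for the identity matrix, and $\varrho$ for the spectral radius. The relations $\matle$, $\prec$ and the modulus $\abs{\cdot}$ are understood entry-wise. The symbol $u<_\pi v$ means that $u$ comes strictly before $v$ in the ordering~$\pi$. Logarithms are natural unless a base is shown, and $c$ denotes positive absolute constants.

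\section{A brief review of relaxation for H-matrices}\label{sc:review}

The set $\set H_m$ of (non-singular) H-matrices consists of all $\mat A\in\CC$ with non-zero diagonal entries for which $\mat B=[b_{ij}]$ satisfies $\sr{\mat B}<1$. Such a matrix is an M-matrix if its diagonal entries are positive and all other entries are non-positive. From now on we fix $\mat A\in\set H_m$, $m\ge2$. We use the following known facts.

\begin{enumerate}[(F1)]
\item Let $\mat X\matge\mat 0$. If $\mat X\mat x\matle\lambda\mat x$ for some $\mat x\succ\mat 0$, then $\sr{\mat X}\le\lambda$. Conversely, such a vector exists for every $\lambda>\sr{\mat X}$. The spectral radius is monotone in the entries of $\mat X$, and $\sr{\mat X}<1$ if and only if $\I-\mat X$ has a non-negative inverse~\cite{Var00}.\smallskip

\item The vector $\mat h:=(\I-\mat B)^{-1}\mat e$ satisfies $\mat h\matge\mat e$ and $\mat B\mat h=\mat h-\mat e$. Hence $\sr{\mat B}\le1-1/\norm{\mat h}$.\smallskip

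\item If each entry of a matrix is a log-convex function of some parameters, or vanishes identically, then the same is true of its spectral radius~\cite{Kin}. In particular, $\sr{[\sqrt{x_{uv}y_{uv}}]}^2\le\sr{\mat X}\sr{\mat Y}$ for $\mat X,\mat Y\matge\mat 0$.\smallskip

\item For positive probability vectors $p,q$, the divergence $\KL(p\|q)=\sum_ip_i\log(p_i/q_i)$ is at least $\frac12\|p-q\|_1^2$ (Pinsker's inequality), and at least $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$.\smallskip

\item There is an absolute constant $C_{\rm D}$ such that every real martingale with $M_0=0$ satisfies $\E\sup_t|M_t|\le C_{\rm D}\,\E\big(\sum_t(M_{t+1}-M_t)^2\big)^{1/2}$; see~\cite{Dav}.
\end{enumerate}
\medskip

To \emph{relax} the unknown $i$ is to solve the $i$th equation of $\mat A\mat x=\mat b$ for $x_i$ while the other unknowns are kept fixed. This multiplies the error by a matrix whose modulus is $\mat R_i:=\I-\mat e_i\mat e_i^\top(\I-\mat B)$. Its \emph{cost} is the number $\omega_i\in[1,m]$ of non-zero entries in row $i$ of~$\mat A$. For $S\subset[m]$ we put $\omega(S)=\sum_{i\in S}\omega_i$.

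A \emph{schedule} is a finite sequence $\sigma=(i_1,\ldots,i_n)$ in $[m]$. Its cost is $\omega_{i_1}+\dots+\omega_{i_n}$, and we set
\[
\mat G_\sigma:=\mat R_{i_n}\cdots\mat R_{i_1}.
\]
An ordering $\pi$ is a schedule that contains each index once. It costs $\omega([m])$, and $\mat G_\pi$ agrees with~\eqref{eq:SF}. Thus
\begin{equation}\label{eq:GL}
\I-\mat G_\pi=(\I-\mat L_\pi)^{-1}(\I-\mat B),
\end{equation}
where $\mat L_\pi$ retains the entries $b_{ij}$ with $j<_\pi i$. The actual error propagation matrix $\mat T_\sigma$ of a schedule satisfies
\begin{equation}\label{eq:TG}
\abs{\mat T_\sigma}\matle\mat G_\sigma,\qquad\text{and}\qquad\mat T_\sigma=\mat G_\sigma\quad\text{if $\mat A$ is an M-matrix}.
\end{equation}
We concatenate schedules from left to right, and write $\sigma^k$ for $k$ copies of~$\sigma$.

Let $\mat W=[w_{uv}]:=\mat B^\top$. A \emph{walk} is a sequence $\xi=(u_0,\ldots,u_n)$, $n\ge0$, of positive \emph{weight} $w(\xi):=\prod_{t<n}w_{u_tu_{t+1}}$. Consecutive entries of a walk are distinct. A schedule \emph{captures} a walk if it contains the walk as a (not necessarily contiguous) subsequence. The next statement is a form of the familiar random-walk interpretation of the Gau\ss-Seidel method, cf.~\cite{GV}.

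\begin{proposition}[Walk expansion]\label{pr:walk}
The total weight $\set E(\sigma)$ of the walks that are not captured by $\sigma$ equals $\mat e^\top\mat G_\sigma\mat h$. Consequently,
\begin{equation}\label{eq:walk}
\sr{\mat G_\sigma}\le\set E(\sigma),\qquad\sr{\mat G_\sigma}=\lim_{k\to\infty}\set E(\sigma^k)^{1/k}.
\end{equation}
\end{proposition}

\begin{proof}
By the Neumann series, $h_v$ is the total weight of the walks ending at~$v$. Apply $\sigma$ to the system $\mat x=\mat B\mat x+\mat e$, starting from~$\mat 0$. The result is $\mat x=\mat h-\mat G_\sigma\mat h$. We claim that $x_v$ is the total weight of the captured walks ending at~$v$. This is clear for the empty schedule. Appending $v$ to $\sigma$ replaces $x_v$ by $1+\sum_ux_uw_{uv}$. Correspondingly, the captured walks ending at $v$ are now $(v)$ and the extensions by $v$ of the walks captured by $\sigma$, while nothing changes at the other end points. This proves the claim and the formula for $\set E(\sigma)$. Since $\mat h\matge\mat e$ and $\mat G_\sigma\matge\mat 0$, Gelfand's formula gives~\eqref{eq:walk}.
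\end{proof}

Let $\theta_u$ be the total weight of the walks that start at $u$ and end at their first return to~$u$. Then $((\I-\mat W)^{-1})_{uu}=1/(1-\theta_u)$. We put $\theta:=\max_u\theta_u$.

\begin{corollary}\label{cor:basic}
We have $\theta\le\lvar\le\sr{\mat B}<1$.
\end{corollary}

\begin{proof}
A concatenation of $k$ orderings captures every walk with fewer than $k$ steps. It captures no walk that consists of $k$ successive returns to $u$, and these walks have total weight~$\theta_u^k$. Now use~\eqref{eq:walk}.
\end{proof}

\section{Row-wise Sassenfeld index}\label{sc:row}

\begin{definition}[Row-wise Sassenfeld index]
The number $\mrow$ from~\eqref{eq:mrow} is called the \emph{row-wise Sassenfeld index} of~$\mat A$.
\end{definition}

The easy half of~\eqref{eq:row} follows by an argument that is standard for matrix families with independent rows, cf.~\cite{NP}.

\begin{proposition}\label{pr:lower}
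We have $\mrow\le\lvar$.
\end{proposition}

\begin{proof}
Let $\lambda>\sr{\mat G_{\pi_k}\cdots\mat G_{\pi_1}}^{1/k}$. The right-hand side is the spectral radius of the block-cyclic matrix with blocks $\mat G_{\pi_j}$. By (F1) there are positive vectors $\mat x^1,\ldots,\mat x^k=:\mat x^0$ with $\mat G_{\pi_j}\mat x^{j-1}\matle\lambda\mat x^j$. Let $\mat x$ be their entry-wise minimum. Given $i$, choose $j\ge1$ with $x_i=x^j_i$. Then $(\mat G_{\pi_j}\mat x)_i\le(\mat G_{\pi_j}\mat x^{j-1})_i\le\lambda x_i$.
\end{proof}

For the converse we turn the row-wise test into a Markov chain. Fix
\[
0<\gamma<1-\mrow .
\]
By (F1) there are orderings $\pi_1,\ldots,\pi_m$ such that the matrix $\widehat{\mat G}$, whose $i$th row is the $i$th row of $\mat G_{\pi_i}$, has spectral radius less than $1-\gamma$. We abbreviate $<_{\pi_i}$ by~$<_i$. Choose $\mat y\succ\mat 0$ with $\mat y^\top\widehat{\mat G}\matle(1-\gamma)\mat y^\top$, and define the non-negative row vectors
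\[
\bm\nu^{(i)}:=y_i\mat e_i^\top(\I-\mat L_{\pi_i})^{-1},\qquad\bm\nu:=\sum_i\bm\nu^{(i)}\matge\mat y^\top .
\]
From~\eqref{eq:GL} we obtain $\bm\nu(\I-\mat B)=\mat y^\top(\I-\widehat{\mat G})\matge\gamma\mat y^\top$. Put
\[
p_{uv}:=\frac{w_{uv}\nu_v}{\nu_u},\qquad
\alpha_u:=1-\sum_vp_{uv},\qquad
\beta_u:=\frac{y_u}{\nu_u},\qquad
q_u(i):=\frac{\nu^{(i)}_u}{\nu_u}.
\]
The matrix $\mat P=[p_{uv}]$ is diagonally similar to $\mat W$, and each $q_u$ is a probability vector on~$[m]$. The last inequality and the identity $\bm\nu^{(i)}=y_i\mat e_i^\top+\bm\nu^{(i)}\mat L_{\pi_i}$ become
\begin{equation}\label{eq:q}
0<\gamma\beta_u\le\alpha_u,\qquad
q_u(i)=\beta_u1_{\{u=i\}}+\sum_{v:\,u<_iv}p_{uv}q_v(i).
\end{equation}
One may think of $q_u(i)$ as the share of the ordering $\pi_i$ at the index~$u$. With $\bar q_u(i):=\frac12(q_u(i)+1/m)$, we measure the change of these shares, and the share of the orderings that reverse a pair, by
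\[
K_{uv}:=\KL(\bar q_v\|\bar q_u),\qquad r_{uv}:=\sum_{i:\,v<_iu}q_v(i)\in[0,1].
\]
Both are controlled, over any number of steps, by a single potential.

\begin{proposition}[Entropy inequality]\label{pr:entropy}
There is a vector $\bm\phi$ with $0<\phi_u\le4\gamma^{-1}\log m$ such that
\begin{equation}\label{eq:entropy}
\sum_v(\mat P^\ell)_{uv}(K_{uv}+r_{uv})\le\phi_u-(\mat P^\ell\bm\phi)_u\qquad\forall\,u\in[m],\ \ell\ge1.
\end{equation}
Moreover, $\big\|\sum_vp_{uv}(q_v-q_u)\big\|_1\le2\beta_u$ for all~$u$.
\end{proposition}

\begin{proof}
Let $\mat P_i$ retain the entries $p_{uv}$ with $u<_iv$, and let $\mat q(i)$ be the column vector $(q_u(i))_u$. Iterating~\eqref{eq:q} gives
\[
\mat q(i)=\sum_{k<\ell}\mat P_i^k\beta_i\mat e_i+\mat P_i^\ell\mat q(i).
\]
Define $\mat z(i):=(\mat P^\ell-\mat P_i^\ell)\mat q(i)\matge\mat 0$ and $\mat z:=\sum_i\mat z(i)$. Then
\begin{equation}\label{eq:z1}
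\mat P^\ell\mat q(i)\matle\mat q(i)+\mat z(i).
\end{equation}
Using $\sum_i\mat q(i)=\mat e$, $\mat P_i\matle\mat P$, and $\gamma\bm\beta\matle\mat e-\mat P\mat e$, we also find
\begin{equation}\label{eq:z2}
\mat z=\mat P^\ell\mat e-\mat e+\sum_i\sum_{k<\ell}\mat P_i^k\beta_i\mat e_i
\matle\sum_{k<\ell}\mat P^k\bm\beta\matle\gamma^{-1}(\mat e-\mat P^\ell\mat e).
\end{equation}
Since $(\mat P_i^\ell)_{uv}=0$ whenever $v<_iu$, we have $\sum_v(\mat P^\ell)_{uv}r_{uv}\le z_u$.

Let $H_u:=-\sum_i\bar q_u(i)\log\bar q_u(i)\in[0,\log m]$. By~\eqref{eq:z1} and $\mat P^\ell\mat e\matle\mat e$, we have $\sum_v(\mat P^\ell)_{uv}\bar q_v(i)\le\bar q_u(i)+\frac12z_u(i)$. As $1/(2m)\le\bar q_u(i)\le1$, it follows that
\begin{align*}
\sum_v(\mat P^\ell)_{uv}K_{uv}
&=\sum_i\sum_v(\mat P^\ell)_{uv}\bar q_v(i)\log\frac1{\bar q_u(i)}-\sum_v(\mat P^\ell)_{uv}H_v\\
&\le H_u-\sum_v(\mat P^\ell)_{uv}H_v+\tfrac12\log(2m)\,z_u .
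\end{align*}
Adding the two estimates, and using~\eqref{eq:z2} and $1+\frac12\log(2m)\le3\log m$, we obtain~\eqref{eq:entropy} with $\phi_u:=H_u+3\gamma^{-1}\log m$.

For $\ell=1$, the identity in~\eqref{eq:z2} reads $z_u=\beta_u-\alpha_u$, and
\[
\sum_vp_{uv}(q_v(i)-q_u(i))=z_u(i)+\alpha_uq_u(i)-\beta_u1_{\{u=i\}}.
\]
Summing the moduli over $i$ gives the last assertion.
\end{proof}

We now merge the orderings $\pi_i$ by the sampling scheme of~\cite{KT}.

\begin{proposition}[Merged ordering]\label{pr:merge}
There is a random ordering $\Pi$ such that, for every sequence $u_0,\ldots,u_n$ with $u_t\ne u_{t+1}$ for all $t$, the probability that the sequence is not increasing in $\Pi$ is at most
\begin{equation}\label{eq:merge}
\sum_i\Big(\max_tq_{u_t}(i)-\min_tq_{u_t}(i)\Big)+\sum_{t<n}r_{u_tu_{t+1}}.
\end{equation}
\end{proposition}

\begin{proof}
Draw independent uniform points $(i,x)$ from $[m]\times(0,1)$. Give $u$ the label $i$ of the first point with $x\le q_u(i)$. Let $\Pi$ sort the indices by their labels, and the indices with label $i$ according to~$\pi_i$.

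Consider the first point that labels some~$u_t$. It is uniformly distributed on $\{(i,x):x\le\max_tq_{u_t}(i)\}$, a set of total length at least~$1$. If $x\le\min_tq_{u_t}(i)$, then all $u_t$ receive the label $i$, and the sequence is increasing unless $u_{t+1}<_iu_t$ for some~$t$. The unfavourable points therefore have total length at most~\eqref{eq:merge}.
\end{proof}

\begin{theorem}[Varying orderings]\label{thm:row}
For every $\mat A\in\set H_m$, $m\ge2$, we have
\[
c\,\frac{1-\mrow}{\log m}\le1-\lvar\le1-\mrow .
\]
\end{theorem}

\begin{proof}
The second inequality is Prop.~\ref{pr:lower}. For the first, let $X_0,\ldots,X_\zeta$ be the trajectory of the Markov chain with transition matrix $\mat P$ and an arbitrary starting index; at $u$ the chain is killed with probability~$\alpha_u$. Put
\[
\kappa_u:=\beta_u+\sum_vp_{uv}(K_{uv}+r_{uv}).
\]
By~\eqref{eq:q} and~\eqref{eq:entropy} we have $\bm\kappa\matle(\I-\mat P)(\bm\phi+\gamma^{-1}\mat e)$, and hence
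\begin{equation}\label{eq:budget}
\E\sum_{t\le\zeta}\kappa_{X_t}\le6\gamma^{-1}\log m .
\end{equation}

\emph{Step 1: one sweep.} For $a\in(0,1)$, let $T$ be the first time $t\le\zeta$ with $\sum_{s\le t}\kappa_{X_s}>a$, and let $T=\zeta$ if there is none. We claim that, for a suitable absolute constant $a$, an independent copy of $\Pi$ captures $(X_0,\ldots,X_T)$ with probability at least~$1/2$.

Let $\chi_t$ be the indicator of the event that $t\le\zeta$ and $\sum_{s\le t}\kappa_{X_s}\le a$. It is determined by the history up to time $t$, and $\sum_t\chi_t\kappa_{X_t}\le a$. Moreover, $t<T$ holds exactly when $\chi_t=1$ and the chain survives the next step. Therefore
\begin{equation}\label{eq:small}
\E\sum_{t<T}(K_{X_tX_{t+1}}+r_{X_tX_{t+1}})\le a .
\end{equation}
The process $Q_t:=q_{X_{\min(t,T)}}$ is adapted. Write its Doob decomposition as $Q_t=Q_0+M_t+V_t$, with a martingale $M$, and denote increments by~$\Delta$. We have $\Delta V_t=\chi_t\sum_vp_{X_tv}(q_v-q_{X_t})$, so Prop.~\ref{pr:entropy} gives $\sum_t\|\Delta V_t\|_1\le2a$.

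Put $Y:=\sum_i\sup_t|Q_t(i)-Q_0(i)|\le m$ and $\bar Q_t(i):=\frac12(Q_t(i)+1/m)$. Then
\[
|\Delta Q_t(i)|\le4\sup_s\bar Q_s(i)^{1/2}\,\big|\bar Q_{t+1}(i)^{1/2}-\bar Q_t(i)^{1/2}\big|,
\qquad\sum_i\sup_s\bar Q_s(i)\le1+Y .
\]
The Cauchy-Schwarz inequality and (F4) yield
\[
\sum_i\Big(\sum_t\Delta Q_t(i)^2\Big)^{1/2}\le4(1+Y)^{1/2}\Big(\sum_{t<T}K_{X_tX_{t+1}}\Big)^{1/2}.
\]
Applying (F5) to each component of $M$, and using $\Delta M=\Delta Q-\Delta V$ and~\eqref{eq:small}, we obtain
\[
\E Y\le2a+C_{\rm D}\Big(2a+4\sqrt{a(1+\E Y)}\Big).
\]
Since $\E Y$ is finite, this implies $\E Y=O(\sqrt a)$ with an absolute constant. By~\eqref{eq:merge} and~\eqref{eq:small}, the probability of not capturing $(X_0,\ldots,X_T)$ is at most $2\E Y+a$. This proves the claim.

\emph{Step 2: independent sweeps.} Let $\Pi_1,\Pi_2,\ldots$ be copies of $\Pi$, independent of each other and of the chain. Put $t_0=0$. If $t_j\le\zeta$, let $t_{j+1}$ be the first $t>t_j$ such that $t>\zeta$ or $X_t<_{\Pi_{j+1}}X_{t-1}$; otherwise let $t_{j+1}=t_j$. Then $\Pi_1\cdots\Pi_j$ captures the trajectory before time~$t_j$. Given the orderings $\Pi_1,\ldots,\Pi_j$, the time $t_j$ is a stopping time.

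Conditionally on $t_j\le\zeta$, Step~1 and the strong Markov property show that, with probability at least $1/2$, the next sweep completes the trajectory or covers a part of it on which the sum of $\kappa$ exceeds~$a$. At most $1+a^{-1}\sum_{t\le\zeta}\kappa_{X_t}$ sweeps can be of this kind. By~\eqref{eq:budget}, the expected number of sweeps needed to complete the trajectory is at most $2+12(a\gamma)^{-1}\log m$. Hence there is an integer $k=O(\gamma^{-1}\log m)$ such that $\mathbb P(t_k\le\zeta)\le1/2$ for every starting index. It follows that $\mathbb P(t_{jk}\le\zeta)\le2^{-j}$.

A walk $\xi$ from $u$ to $v$ is the whole trajectory of the chain started at $u$ with probability $w(\xi)\alpha_v\nu_v/\nu_u$, and $\alpha_v>0$. Consequently $\E\,\set E(\Pi_1\cdots\Pi_{jk})\le C2^{-j}$, where $C$ does not depend on~$j$. By~\eqref{eq:walk} we get $\lvar^{jk}\le C2^{-j}$. Letting $j\to\infty$ gives $\lvar\le2^{-1/k}\le1-1/(2k)$. It remains to choose $\gamma=(1-\mrow)/2$.
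\end{proof}

\begin{example}[The logarithm is almost necessary]\label{ex:girth}
For $n\ge3$ there is a connected $n$-regular graph of girth larger than $2n$ on $m\le n^{O(n)}$ vertices~\cite{ES}; thus $n\ge c\log m/\log\log m$. Let $\mat B$ be $(1-\delta)/n$ times its adjacency matrix, where $\delta>0$ is small, and let $\mat A=\I-\mat B$. Since $\mat A\mat e=\delta\mat e$, identity~\eqref{eq:GL} gives
\begin{equation}\label{eq:margin}
1-(\mat G_\pi\mat e)_v=\delta\sum\{w(\xi):\xi\text{ ends at $v$ and is increasing in }\pi\}.
\end{equation}
For row $v$, order the vertices by decreasing distance from~$v$. For $1\le t\le n$, the non-backtracking walks with $t$ steps that end at $v$ are increasing, and their total weight is $(1-\delta)^t(1-1/n)^{t-1}$. Hence $1-\mrow\ge cn\delta$.

Now let $\mat x$ be the image of $\mat e$ under any $k=\lfloor1/(4\delta)\rfloor$ sweeps. Each relaxation lowers the quadratic form of $\mat A$ by the square of the change it makes. Therefore $\mat x^\top\mat A\mat x\le\delta m$ and, by Cauchy-Schwarz, $\|\mat e-\mat x\|_2^2\le k\delta m\le m/4$. The second bound shows that the entries of $\mat x$ have mean at least~$1/2$. The first shows that they differ by $O(\sqrt\delta)$, with a constant that depends only on the graph. For small $\delta$ we get $\mat x\matge\mat e/3$, whence $\lvar^k\ge1/3$ and $1-\lvar\le5\delta$. So the factor $\log m$ in Thm.~\ref{thm:row} cannot be replaced by $o(\log m/\log\log m)$.
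\end{example}

\section{Nearly optimal schedules}\label{sc:frac}

\subsection{Definition of fractional orderings}

The index $\mrow$ still involves a minimum over all orderings. We replace it by a convex condition.

\begin{definition}[Fractional orderings]
A \emph{fractional ordering} is a matrix $\mat D=[d_{uv}]\in[0,1]^{m\times m}$ with zero diagonal such that
\[
d_{uv}+d_{vu}\ge1\quad(u\ne v),\qquad d_{ux}\le d_{uv}+d_{vx}\quad(u,v,x\in[m]).
\]
The polytope of these matrices is denoted by~$\set D_m$. For $\tau\in(0,1]$ and $\ell\ge1$ we put
\[
\mat F_{\tau,\ell}(\mat D):=\big[(\mat W^\ell)_{uv}(1+\tau d_{uv}^2)\big]_{u,v}.
\]
\end{definition}

For a random ordering, the probabilities $d_{uv}$ that $v$ comes before $u$ form a fractional ordering. The square in $\mat F_{\tau,\ell}$ matches Pinsker's inequality.

\begin{proposition}[Feasibility]\label{pr:feas}
Let $\tau_0:=(1-\lvar)/(128\log m)$. There is $\mat D\in\set D_m$ such that $\sr{\mat F_{\tau_0,\ell}(\mat D)}\le1$ for all $\ell\ge1$.
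\end{proposition}

\begin{proof}
By Cor.~\ref{cor:basic} and Prop.~\ref{pr:lower}, we may use the construction of \S\ref{sc:row} with $\gamma=(1-\lvar)/2$. Let $d_{uv}:=\mathbb P(v<_\Pi u)$. Prop.~\ref{pr:merge} gives $d_{uv}\le2\|\bar q_u-\bar q_v\|_1+r_{uv}$. By (F4), it follows that $d_{uv}^2\le16(K_{uv}+r_{uv})$. Since $16\tau_0\phi_v\le1$, inequality~\eqref{eq:entropy} implies
\[
\sum_v(\mat P^\ell)_{uv}(1+\tau_0d_{uv}^2)\phi_v
\le(\mat P^\ell\bm\phi)_u+\sum_v(\mat P^\ell)_{uv}(K_{uv}+r_{uv})\le\phi_u .
\]
The matrix applied to $\bm\phi$ on the left is diagonally similar to $\mat F_{\tau_0,\ell}(\mat D)$, so (F1) completes the proof.
\end{proof}

\subsection{From fractional orderings to schedules}

Given $\eta\in(0,1]$, we fix the parameters
\[
J:=\lfloor\log_2m\rfloor+1,\qquad n_0:=\lceil2J/\eta\rceil,\qquad N:=n_0\lceil\log_2(2J)\rceil,\qquad\eps:=\frac1{5N}.
\]
We will only need the crude bound $\eps\ge c\eta/(\log m)^{4/3}$. For $\mat D\in\set D_m$, call a walk $(u_0,\ldots,u_n)$ \emph{short} if $d_{u_su_t}\le\eps$ for all $s<t$.

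The following recursion adapts the overlapping balls of~\cite[\S2]{HJS}, with a choice of radius in the manner of Seymour~\cite{Sey}. It requires a bound on each $d_{u_su_t}$ only, and none on the sum of the lengths of the steps.

\begin{proposition}[Rounding]\label{pr:round}
For every $\mat D\in\set D_m$ there is a schedule of cost at most $(1+\eta)\omega([m])$ that captures all short walks. It can be constructed in time polynomial in $m$ and $1/\eta$ from comparisons of the entries $d_{uv}$ with the numbers $0,\eps,\ldots,N\eps$ and~$1/2$.
\end{proposition}

\begin{proof}
By induction on $|S|$, we construct for each non-empty $S\subset[m]$ a schedule $\sigma(S)$ of cost at most $\omega(S)^{1+1/n_0}$ that captures all short walks in~$S$. This suffices, because $\omega([m])\le m^2<2^{2J}$ implies $\omega([m])^{1/n_0}\le2^\eta\le1+\eta$.

For $S=\{u\}$ take $\sigma(S)=(u)$. Otherwise choose $u,v\in S$ with $d_{uv}\ge1/2$, and define the non-empty sets
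\[
S^+_k:=\{x\in S:d_{ux}\le k\eps\},\qquad S^-_k:=\{x\in S:d_{xv}\le k\eps\},\qquad0\le k\le N .
\]
Since $2N\eps<1/2$, the sets $S_N^+$ and $S_N^-$ are disjoint. Choose the sign so that $\omega(S_N^\pm)\le\omega(S)/2$, and write $S_k:=S_k^\pm$. The numbers $l_k:=\log_2(\omega(S)/\omega(S_k))$ lie in $[1,2J)$, whereas $(1+1/n_0)^N\ge2J$. Hence $l_k\le(1+1/n_0)l_{k+1}$ for some $k<N$. Equivalently,
\begin{equation}\label{eq:radius}
\omega(S_{k+1})^{1+1/n_0}\le\omega(S_k)\,\omega(S)^{1/n_0}.
\end{equation}
Both $S\setminus S_k$ and $S_{k+1}$ are non-empty proper subsets of~$S$. Put
\[
\sigma(S):=\begin{cases}
\sigma(S\setminus S_k)\,\sigma(S_{k+1})&\text{for the sign }+,\\
\sigma(S_{k+1})\,\sigma(S\setminus S_k)&\text{for the sign }-.
\end{cases}
\]
By~\eqref{eq:radius}, its cost is at most $(\omega(S\setminus S_k)+\omega(S_k))\,\omega(S)^{1/n_0}$, as required.

Consider a short walk in~$S$. If it avoids $S_k$, it is captured by $\sigma(S\setminus S_k)$. Otherwise, for the sign $+$, the triangle inequality shows that it stays in $S_{k+1}$ from its first visit to $S_k$ onwards. For the sign $-$, it stays in $S_{k+1}$ up to its last visit to~$S_k$. In both cases the rest of the walk lies in $S\setminus S_k$, and the two parts are captured in the correct order.

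The recursion tree has one leaf for each entry of the final schedule, so it has at most $2m^2$ leaves. Condition~\eqref{eq:radius} is checked in integers after raising it to the power~$n_0$.
\end{proof}

Let $\sigma$ be this schedule. A short walk cannot repeat an index, since $d_{uv}+d_{vu}\ge1>2\eps$ for $u\neq v$. It therefore has at most $m$ entries. Cut an arbitrary walk $(u_0,\ldots,u_n)$, from left to right, into maximal short pieces. If the walk is not captured by $\sigma^k$, there are more than $k$ pieces. Each of the first $k$ pieces ceases to be short when the next entry is added. Thus there are times
\begin{equation}\label{eq:jumps}
s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k
\quad\text{with}\quad t_i-s_i\le m,\quad d_{u_{s_i}u_{t_i}}>\eps .
\end{equation}
We bound the total weight of such walks in two ways. The first uses the dyadic decomposition known from the Rademacher-Menshov inequality.

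\begin{proposition}[Rate of the rounded schedule]\label{pr:slow}
Let $\mat D\in\set D_m$ and $\tau\in(0,1]$ satisfy
\begin{equation}\label{eq:Psi}
\Psi_\tau(\mat D):=\max_{0\le j<J}\sr{\mat F_{\tau,2^j}(\mat D)}<1 .
\end{equation}
Then the schedule from Prop.~\ref{pr:round} satisfies $\sr{\mat G_\sigma}\le\exp(-\tau\eps^2/(4J^2))$.
\end{proposition}

\begin{proof}
For a walk $\xi=(u_0,\ldots,u_n)$, let $\Sigma_j(\xi)$ be the sum of $d_{u_su_t}^2$ over the dyadic intervals $[s,t]=[i2^j,(i+1)2^j]$ contained in $[0,n]$. Each interval $[s_i,t_i]$ in~\eqref{eq:jumps} has length less than $2^J$, so it is a union of at most $2J$ non-overlapping dyadic intervals with $j<J$. By the triangle and Cauchy-Schwarz inequalities, every walk that is not captured by $\sigma^k$ satisfies
\begin{equation}\label{eq:chain}
\sum_{j<J}\Sigma_j(\xi)\ge\frac{k\eps^2}{2J}.
\end{equation}
Split each walk into blocks of $2^j$ steps and a remainder. Since $\exp(x/2)\le1+x$ on $[0,1]$, assumption~\eqref{eq:Psi} gives
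\[
Z_j:=\sum_\xi w(\xi)\exp\big(\tau\Sigma_j(\xi)/2\big)
\le\mat e^\top\big(\I-\mat F_{\tau,2^j}(\mat D)\big)^{-1}\sum_{i<2^j}\mat W^i\mat e<\infty .
\]
By~\eqref{eq:chain} and H\"older's inequality,
\[
\set E(\sigma^k)\exp\Big(\frac{k\tau\eps^2}{4J^2}\Big)
\le\sum_\xi w(\xi)\exp\Big(\frac\tau{2J}\sum_{j<J}\Sigma_j(\xi)\Big)\le\prod_{j<J}Z_j^{1/J}.
\]
The right-hand side does not depend on $k$, so the assertion follows from~\eqref{eq:walk}.
\end{proof}

The second bound handles matrices for which very fast convergence may be possible. Recall the maximal return weight $\theta$ from Cor.~\ref{cor:basic}.

\begin{proposition}[Small return weights]\label{pr:fast}
Suppose that $\theta\le(2m)^{-4/\eps}$. Then there is a schedule of cost at most $(1+\eta)\omega([m])$ with $\sr{\mat G_\sigma}\le\theta^{\eps/2}$. For rational $\mat B$, it can be computed in time polynomial in $1/\eta$ and the encoding length of~$\mat B$.
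\end{proposition}

\begin{proof}
If $\theta=0$, the graph of $\mat W$ is acyclic, and a topological ordering captures all walks. So let $\theta>0$. With $\mat x:=(\I-\mat W)^{-1}\mat e$, the matrix $\widetilde{\mat W}:=\diag(\mat x)^{-1}\mat W\diag(\mat x)$ is substochastic. Put $\bm\Gamma=[g_{uv}]:=(\I-\widetilde{\mat W})^{-1}$. For the associated Markov chain, $f_{uv}:=g_{uv}/g_{vv}$ is the probability of ever visiting $v$ when starting at $u$, and $\theta_u$ is the probability of returning to~$u$. The strong Markov property gives
\[
f_{uv}f_{vv'}\le f_{uv'},\qquad f_{uv}f_{vu}\le\theta\quad(u\ne v).
\]
Therefore $d_{uv}:=\min\{1,\log f_{uv}/\log\theta\}$, read as $1$ if $f_{uv}=0$, defines a fractional ordering. Let $\sigma$ be the schedule from Prop.~\ref{pr:round}. The comparisons needed there are comparisons between integer powers of the rational numbers $f_{uv}$ and~$\theta$, with exponents at most $1/\eps$.

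Let $\bm\Gamma'$ retain the entries $g_{uv}$ with $d_{uv}>\eps$. Since $g_{vv}=1/(1-\theta_v)\le2$, the entries of $\bm\Gamma$ are at most $2$, and those of $\bm\Gamma'$ are at most $2\theta^\eps$. Cutting at the times~\eqref{eq:jumps}, we see that the walks not captured by $\sigma^k$ have total $\widetilde{\mat W}$-weight at most $\mat e^\top(\bm\Gamma\bm\Gamma')^k\bm\Gamma\mat e$. The weights of a walk with respect to $\mat W$ and $\widetilde{\mat W}$ differ by a factor that depends only on its end points. Hence~\eqref{eq:walk} gives
\[
\sr{\mat G_\sigma}\le\norm{\bm\Gamma\bm\Gamma'}\le4m^2\theta^\eps\le\theta^{\eps/2}.\qedhere
\]
\end{proof}

\subsection{Construction of a nearly optimal schedule}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are an absolute constant $c>0$ and a deterministic algorithm with the following property. Given a matrix $\mat A\in\set H_m$, $m\ge2$, with rational moduli $|a_{ij}|$, and a rational $\eta\in(0,1]$, the algorithm computes a schedule $\sigma$ that costs at most $1+\eta$ times as much as one Gau\ss-Seidel sweep and satisfies
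\[
\sr{\mat G_\sigma}\le\lvar^{\,c\eta^3/\log^8m}.
\]
If $\lvar\ge1/2$, the exponent can be replaced by $c\eta^2/\log^6m$. The running time is polynomial in $1/\eta$ and the encoding length of $\abs{\mat A}$ and~$\eta$.
\end{theorem}

\begin{proof}
Compute $\theta$ from the diagonal of $(\I-\mat W)^{-1}$. If $\theta\le(2m)^{-4/\eps}$, then Prop.~\ref{pr:fast} and Cor.~\ref{cor:basic} give $\sr{\mat G_\sigma}\le\lvar^{\eps/2}$, which implies both bounds. Otherwise, Cor.~\ref{cor:basic} shows that
\begin{equation}\label{eq:R}
R:=-\log\lvar\le4\eps^{-1}\log(2m),
\end{equation}
and we proceed in three steps.

\emph{Step 1: minimizing $\Psi_\tau$.} For $\tau\le1$, the function $x\mapsto\log(1+\tau x^2)$ is convex on $[0,1]$. By (F3), the function $\Psi_\tau$ from~\eqref{eq:Psi} is convex on $\set D_m$, and by (F1) its values lie in $[0,2]$. In the off-diagonal coordinates, the convex body
\[
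\{(\mat D,t):\mat D\in\set D_m,\ \Psi_\tau(\mat D)\le t\le3\}
\]
contains the box $[1/2,1]^{m(m-1)}\times[2,3]$. Its weak membership problem is solvable in polynomial time, because $2^j\le m$ and the spectral radius of a rational matrix can be approximated in polynomial time. For a convex body with known inner and outer balls, the ellipsoid method reduces weak optimization to weak membership in polynomial time~\cite[\S4.3]{GLS}. Moving the resulting point slightly towards the centre of the box makes it feasible. Thus, for rational $\tau$, we can find a rational $\mat D\in\set D_m$ that minimizes $\Psi_\tau$ up to any prescribed additive error, in time polynomial in the encoding lengths of the data and the error.

\emph{Step 2: choosing $\tau$.} Let $\delta:=1/\norm{\mat h}$. This is a rational number of polynomial encoding length, and $\lvar\le\sr{\mat B}\le1-\delta$ by (F2). For $\tau=1,\frac12,\frac14,\ldots$, minimize $\Psi_\tau$ up to the error $\delta/4$, and stop as soon as the computed point satisfies $\Psi_\tau(\mat D)<1$. By (F1), this condition can be tested exactly.

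Let $\tau_0$ and $\mat D^0\in\set D_m$ be given by Prop.~\ref{pr:feas}. If $\tau\le\tau_0/3$, then $1+\tau x^2\le(1+\tau_0x^2)^{1/2}$ on $[0,1]$. Hence (F3) gives, for every $\ell\ge1$,
\[
\sr{\mat F_{\tau,\ell}(\mat D^0)}\le\sr{\mat W^\ell}^{1/2}\sr{\mat F_{\tau_0,\ell}(\mat D^0)}^{1/2}\le(1-\delta)^{1/2}\le1-\delta/2 .
\]
So the search stops with $\tau\ge\tau_0/6$. As $\tau_0\ge\delta/(128\log m)$, it takes polynomially many rounds.

\emph{Step 3: rounding.} Apply Prop.~\ref{pr:round} to the computed point. By Prop.~\ref{pr:slow} and the inequality $1-\lvar\ge R/(1+R)$,
\[
-\log\sr{\mat G_\sigma}\ge\frac{\tau_0\eps^2}{24J^2}\ge\frac{c\,\eps^2}{\log^3m}\cdot\frac R{1+R}.
\]
In view of~\eqref{eq:R}, the right-hand side is at least $c\eps^3R/\log^4m$. If $\lvar\ge1/2$, it is at least $c\eps^2R/\log^3m$. Both assertions follow from $\eps\ge c\eta/(\log m)^{4/3}$.
\end{proof}

\subsection{Application to iterative solvers}

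Combining Thm.~\ref{thm:main} with~\eqref{eq:TG} and the definition of $\lvar$ gives the following statement about the actual iterates.

\begin{corollary}[Iterative solvers]
Under the assumptions of Thm.~\ref{thm:main}, let $\mat x$ solve $\mat A\mat x=\mat b$, and let $\mat x_k$ result from $k$ passes through $\sigma$, starting from any vector. Then
\[
\limsup_{k\to\infty}\norm{\mat x-\mat x_k}^{1/k}\le\lvar^{\,c\eta^3/\log^8m}.
\]
If $\mat A$ is an M-matrix, then for every $k$ and every choice of $k$ orderings there is a non-zero initial error whose norm after the corresponding Gau\ss-Seidel sweeps is at least $\lvar^k$ times its initial norm.
\end{corollary}

Our last example shows that the schedule in Thm.~\ref{thm:main} cannot be required to be an ordering.

\begin{example}[Periodic transport]\label{ex:torus}
Let $n\ge2$, $m=n^3$ and $\delta=n^{-2}$. On the grid $\mathbb Z_n\times\mathbb Z_{n^2}$ consider the M-matrix
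\[
(\mat A\mat x)_{(i,j)}=x_{(i,j)}-\tfrac12(1-\delta)\big(x_{(i-1,j)}+x_{(i,j-1)}\big),
\]
which is an upwind scheme for constant transport with absorption.

Fix an ordering~$\pi$. Each of the $n^2$ cycles $\mathbb Z_n\times\{j\}$ contains a step that goes backward in $\pi$, so at least a fraction $1/(2n)$ of all possible steps go backward. A uniformly random walk with $4nk$ steps therefore has at least $2k$ backward steps on average, and at least $k$ of them with probability at least $1/(4n)$. In that case it is not captured by~$\pi^k$. Hence $\set E(\pi^k)\ge m(1-\delta)^{4nk}/(4n)$, and~\eqref{eq:walk} gives
\[
-\log\lfix\le-4n\log(1-\delta)\le8m^{-1/3}.
\]

Now fix a row~$v$. The grid points $v-(i,j)$ with $i,j\ge0$, $i+j<n^2$ and $|i-j|<n/2$ are distinct. Choose an ordering in which they appear by decreasing $i+j$. For $0\le t\le n^2/8$, trace the $2^t$ walks with $t$ steps that end at $v$ backward from~$v$. By Kolmogorov's maximal inequality, at least half of them satisfy $|i-j|<n/2$ throughout, and these are increasing. Their total weight is at least $\frac12(1-\delta)^t\ge7/16$. Formula~\eqref{eq:margin} applies here as well and yields $1-\mrow\ge7/128$. By Thm.~\ref{thm:row},
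\[
-\log\lvar\ge c/\log m .
\]
Thus every fixed ordering loses a factor of at least $cm^{1/3}/\log m$ in the rate. By Thm.~\ref{thm:main}, one per cent of additional work per sweep recovers this factor up to a power of $\log m$.
\end{example}

\section{Conclusions}\label{sc:concl}

When each row may choose its own ordering, the margin in Sassenfeld's criterion determines the best spectral gap $1-\lvar$ up to a factor $O(\log m)$. The entropy inequality behind this fact leads to a convex program, and from there to one schedule, with slightly more work than a sweep, whose rate is within a polylogarithmic factor of that of the best sequence of sweeps.

The results have three limitations. The comparison is with complete sweeps, not with arbitrary schedules that relax different unknowns with different frequencies. For H-matrices that are not M-matrices, it concerns the worst case over the phases of the entries and takes no account of cancellation. Finally, the algorithm is a complexity result: it costs more than solving a single system directly, and the powers of $\log m$ have not been optimized. We leave open whether a comparable schedule can be found in nearly linear time, and whether the rate of the best fixed ordering can be approximated within a polylogarithmic factor, in polynomial time, by an ordering without repetitions.

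\end{document}
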